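\documentclass[11pt]{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\tp}{^{\top}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\done}{\hfill$\square$\par}

\begin{document}
\title{Intercept refitting and model detection for mode varying coefficient models with self-decomposable designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized mode regression can separate varying, constant and zero coefficients, but its criterion is not concave, and the theory for this task describes only a local solution near the truth. We ask when the other solutions disappear if the intercept function alone is fitted globally. We use B-splines, the SCAD penalty, a fixed Gaussian kernel and a bounded set of slopes. The errors are independent of the covariates given the index, and their smoothed density has one nondegenerate highest peak. They may be skewed, heavy-tailed and multimodal. For self-decomposable designs, under moment and smoothness conditions, we prove that with probability tending to one the profiled criterion has only one point that is maximal in a neighborhood of fixed radius. This point is the global maximizer, classifies every coefficient correctly and attains the usual optimal nonparametric rate. The number of relevant covariates is fixed, while the total number may grow exponentially in a power of the sample size. Under a further jump condition, which admits multivariate $t$ and Laplace designs but not normal ones, a modal EM algorithm with an exact intercept refit converges to this point from every starting value. For a fixed number of independent covariates, self-decomposability is also necessary for uniqueness to hold under all such errors.
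\end{abstract}

\begin{quote}
\noindent{\sl MSC2020 subject classifications}: Primary 62G08; secondary 62J07, 60E07.
\end{quote}

\section{Introduction}
Let $(Y_i,U_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,U,X)$, which follows the varying coefficient model \cite{HT}
\begin{equation}
Y=\alpha_0(U)+X\tp\alpha(U)+\epsilon .
\end{equation}
Here $U\in[0,1]$ is the index, $X=(X_1,\ldots,X_p)\tp$ is the design vector and $\epsilon$ is the error. We call $\alpha_0$ the intercept and $\alpha=(\alpha_1,\ldots,\alpha_p)\tp$ the slopes. Model detection means deciding, for every $j\ge1$, whether $\alpha_j$ varies, is a nonzero constant, or vanishes.

Tang, Wang, Zhu and Song \cite{TWZS} treated this problem by penalized mean and quantile regression. Ma, Du and Wang \cite{MDW} proposed a version based on kernel mode regression, building on \cite{YLL,ZZLL}. They combine B-splines with the SCAD penalty \cite{FL} and run a modal EM algorithm from the least squares fit. Their proofs concern a local solution in a shrinking neighborhood of the truth. However, modal EM need not reach the global maximum \cite{YL}. It is therefore not known when the model reported by such an algorithm is the one described by the theory.

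For linear models, two ways around this difficulty are available. The first is to begin near the truth, using a pilot estimator \cite{FXZ,Loh,HNS}. The second is to show that no spurious solution exists. The closest result of this kind is due to Mei, Bai and Montanari \cite{MBM}, who prove uniqueness of the stationary point in robust linear regression, including the sparse case with an $\ell_1$ penalty. For the Gaussian kernel, their assumptions make the smoothed error density symmetric and unimodal. Zhang, Mei, Shi and Xu \cite{ZMSX} allow a small contamination of such errors; see also \cite{MS} for recent work on the landscape of Tukey regression. A unimodal error density makes the expected gradient point towards the truth. Once the errors contain a separate cluster, this argument is lost.

We show that a condition on the design can take the place of unimodality. Suppose that the intercept is always fitted globally, which is a search over one function however large $p$ is. If the design is self-decomposable, then under the conditions of Section 2.4 the only solution that is stable in a neighborhood of fixed radius is the oracle estimator (Theorem 1). The number of knots diverges, $p$ may be far larger than $n$, and the errors may have any number of lower modes. With an additional jump condition, the same holds for stationary solutions, so EM with an intercept refit finds the global maximum from every start (Theorem 2). Conversely, one independent covariate that is not self-decomposable, for instance a bounded or binary one, produces a stable wrong model for some error law (Theorem 3). For a fixed number of independent covariates, this characterizes the designs for which stable solutions can always be trusted.

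Two classical ideas enter. The first is that convolution cannot raise a maximum, a principle familiar from scale-space theory \cite{Lin}. The second is its converse by separation, which comes from the comparison of translation experiments \cite{Tor}. The main new step is a quadratic lower bound for the gain from shrinking the slope error and refitting the intercept. It is uniform in the number of knots and in $p$ (Lemmas A.3 and A.4).

Section 2 contains the criterion, the algorithm and the theorems. Section 3 gives examples, and Section 4 discusses the limits of the results. The proofs are in the Appendix.

\section{Main Results}
Let $\cS$ be the space of splines of degree $d$ on $k=k_n$ equal subintervals of $[0,1]$. Its B-splines $B_1,\ldots,B_q$, $q=k+d$, are normalized to sum to one. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms, and $\|b\|^2=\int_0^1|b(u)|^2du$. For $a=\sum_l\gamma_lB_l\in\cS^p$, with $\gamma_l\in\R^p$, put $|a|_*=\max_l|\gamma_l|_1$. The mode regression objective is
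\[
Q_n(a_0,a)=\frac1n\sum_{i=1}^nK_h\{Y_i-a_0(U_i)-X_i\tp a(U_i)\},
\]
where $K_h$ is the $N(0,h^2)$ density and $h>0$ is fixed.

\subsection{The penalized criterion and its solutions}
Each slope $a_j$ splits into two orthogonal \emph{pieces}: its mean $\bar a_j=\int_0^1a_j$ and its varying part $a_j-\bar a_j$. Denote the $2p$ pieces by $a_g$, and let $\cA=\{g:\alpha_g\ne0\}$. Knowing $\cA$ settles the model detection problem. We consider
\begin{equation}\label{crit}
L_n(a_0,a)=Q_n(a_0,a)-J(a),\qquad J(a)=\sum_gp_\lambda(\|a_g\|),
\end{equation}
over $a_0\in\cS$ and $a\in\Theta=\{a\in\cS^p:|a|_*\le R\}$. The constant $R$ may be arbitrarily large; similar side constraints are used in \cite{Loh,MBM}. The SCAD penalty $p_\lambda$ is concave, nondecreasing and continuously differentiable on $[0,\infty)$. It equals $\lambda x$ on $[0,\lambda]$ and is constant on $[3.7\lambda,\infty)$.

Criterion \eqref{crit} follows \cite{MDW}, with two changes in the penalty. We use function norms, and we penalize $\bar a_j$ whether or not $a_j$ is constant. Without the second change, an arbitrarily small varying part would remove the penalty on a nonzero constant.

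We use two notions of a local solution $(\hat a_0,\hat a)\in\cS\times\Theta$.
\begin{itemize}
\item It is \emph{$r$-stable} if $L_n(\hat a_0,\hat a)\ge L_n(a_0,a)$ for all $a_0\in\cS$ and all $a\in\Theta$ with $|a-\hat a|_*\le r$.
\item It is \emph{stationary} if $\hat a_0$ maximizes $Q_n(\cdot,\hat a)$ over $\cS$ and, for every $a\in\Theta$, the one-sided derivative of $L_n(\hat a_0,\cdot)$ at $\hat a$ in the direction $a-\hat a$ is nonpositive.
\end{itemize}
A global maximizer is $r$-stable, and an $r$-stable solution is stationary.

\subsection{Algorithm}
We add one step to modal EM \cite{YL} and handle the penalty by local linear approximation \cite{ZL}. From any $(a_0,a)\in\cS\times\Theta$, repeat the following.
\begin{itemize}
\item E-step: compute $w_i=K_h\{Y_i-a_0(U_i)-X_i\tp a(U_i)\}$ and $\lambda_g=p_\lambda'(\|a_g\|)$.
\item M-step: replace $a$ by a minimizer over $b\in\Theta$ of the convex function
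\[
\frac1{2nh^2}\sum_{i=1}^nw_i\{Y_i-a_0(U_i)-X_i\tp b(U_i)\}^2+\sum_g\lambda_g\|b_g\| .
\]
\item Refit: replace $a_0$ by a global maximizer of $Q_n(\cdot,a)$ over $\cS$.
\end{itemize}
The objective of the refit is a sum of terms that each involve $d+1$ consecutive spline coefficients. It can thus be maximized on a grid by dynamic programming, at a cost that does not depend on $p$ once the residuals are known. Our theory takes the refit to be exact.

\subsection{Self-decomposable designs}
A random vector $\xi$ is \emph{self-decomposable} if, for every $\rho\in(0,1)$,
\begin{equation}\label{sd}
\xi\overset{d}{=}\rho\xi+Z_\rho
\end{equation}
for some $Z_\rho$ independent of $\xi$. The property is preserved by affine maps, independent products and weak limits. It holds if and only if $\xi\overset d=\int_0^\infty e^{-x}\,d\mathsf L_x$ for a L\'evy process $\mathsf L$ \cite[Theorem 17.5]{Sato}. In that case the characteristic function $\varphi$ of $\xi$ has no zeros, and $Z_\rho\overset d=\int_0^{\log(1/\rho)}e^{-x}\,d\mathsf L_x$.

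Let $\Sigma$ and $\nu$ be the Gaussian covariance and the L\'evy measure of $\mathsf L$. When $E\xi=0$ and $E\xi\xi\tp=I$, the representation gives $\Sigma+\int zz\tp\nu(dz)=2I$ and
\begin{equation}\label{levy}
\frac{v\tp\nabla\varphi(v)}{\varphi(v)}=-\frac12v\tp\Sigma v+\int\big(e^{iv\tp z}-1-iv\tp z\big)\nu(dz).
\end{equation}

The relevance of \eqref{sd} is easily seen when $X=\xi$. If the slopes are wrong by a spline $\beta$, then $\xi\tp\beta(\cdot)$ has the law of $\rho\xi\tp\beta(\cdot)+Z_\rho\tp\beta(\cdot)$. The last term is a random element of $\cS$, so the intercept can absorb it.

\subsection{Asymptotic Properties}
Put $\delta=\delta_n=n^{-t/(2t+1)}$ and $f_u(y)=E\{K_h(\epsilon-y)\mid U=u\}$. The dimension $p$ and the law of $X$ may depend on $n$. The law of $(U,\epsilon)$ and the constants below do not.
\begin{enumerate}[(C1)]
\item For a fixed $s$, $\alpha_j=0$ when $j>s$. The functions $\alpha_0,\ldots,\alpha_s$ are fixed and have $t$ continuous derivatives, where $2<t\le d+1$. Also $k\asymp n^{1/(2t+1)}$ and $R>\sup_u|\alpha(u)|_1$.
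\item The density of $U$ on $[0,1]$ lies between two positive constants.
\item $X=m(U)+A(U)\xi$, where $\xi$ is independent of $(U,\epsilon)$, $E\xi=0$, $E\xi\xi\tp=I$ and $E(v\tp\xi)^4\le C|v|^4$ for all $v$. In Euclidean and operator norm, $m$, $A$ and $A^{-1}$ are bounded by $C$, and $m$ and $A$ are $C$-Lipschitz. Moreover,
\[
\log p=O(k),\qquad k^2\log(pn)\,E\max_jX_j^4=o(n).
\]
\item For some $c>0$, $f_u(0)-f_u(y)\ge c\min(y^2,1)$ for all $u$ and $y$. Also $\sup_uP(|\epsilon|>y\mid U=u)\to0$ as $y\to\infty$.
\item $\lambda\to0$ and $\lambda/\delta\to\infty$.
\end{enumerate}
Suppose that $\epsilon$ is independent of $U$ and that its smoothed density has a unique global maximum, with negative second derivative. Then (C4) holds after a constant is moved into $\alpha_0$. No moment, symmetry or unimodality of $\epsilon$ is required.

\head{Theorem 1.} {\it Suppose that (C1)--(C5) hold and that $\xi$ is self-decomposable. Fix any $r>0$. With probability tending to one, there is exactly one $r$-stable solution $(\hat a_0,\hat a)$, and it has the following properties.
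\begin{enumerate}[(a)]
\item It maximizes $L_n$ over $\cS\times\Theta$.
\item $\{g:\hat a_g\ne0\}=\cA$. In particular, each slope is correctly classified as varying, nonzero constant or zero.
\item It is the oracle estimator: it maximizes $Q_n$ over the points of $\cS\times\Theta$ whose pieces outside $\cA$ vanish.
\end{enumerate}
Furthermore, $\sum_{j=0}^p\|\hat a_j-\alpha_j\|^2=O_p(n^{-2t/(2t+1)})$.}

\medskip
To pass from stable to stationary solutions, we ask that $\mathsf L$ have enough jumps.
\begin{enumerate}
\item[(C6)] For some $c>0$, $\nu$ is at least $c$ times the law of $TV$. Here $T$ is uniform on a fixed interval $[1,T_1]$ with $T_1>1$, and $V$ is an independent vector with $E(v\tp V)^2\ge c|v|^2$ and $E(v\tp V)^4\le C|v|^4$ for all $v$.
\end{enumerate}

\head{Theorem 2.} {\it Suppose that (C1)--(C6) hold and that $\xi$ is self-decomposable. With probability tending to one, the solution in Theorem 1 is the only stationary solution, and the algorithm of Section 2.2 converges to it from every starting value in $\cS\times\Theta$.}

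\medskip
The next theorem shows what happens without self-decomposability.

\head{Theorem 3.} {\it Let $p$ and the law of $X$ be fixed, with finite fourth moments and nonsingular covariance, and let $X$ be independent of $U$. Suppose that $X_1$ is not self-decomposable, and that either $X_1$ is independent of the other covariates or $X$ is elliptical. Let $\alpha_0=\cdots=\alpha_p=0$, and assume (C1), (C2) and (C5).

For every $h>0$ there are constants $r,c,R_0>0$ and an error $\epsilon$, which has a density, is independent of $(U,X)$ and satisfies (C4), such that the following holds. For each $R\ge R_0$, with probability tending to one, there is an $r$-stable solution with $\inf_u|\hat a(u)|\ge c$.}

\medskip
This solution reports an effect although no covariate is relevant. Theorems 1 and 3 together give a characterization.

\head{Corollary.} {\it Let $p$ be fixed, and let $X_1,\ldots,X_p,U$ be independent, where the $X_j$ have fixed nondegenerate laws with finite fourth moments. Assume (C2) and (C5), and fix $h$. The conclusion of Theorem 1 holds for all $r$, and for all coefficients, radii $R$ and errors allowed by (C1), (C3) and (C4), if and only if every $X_j$ is self-decomposable.}

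\section{Examples}
A self-decomposable law on the line has a L\'evy density $\kappa(x)/|x|$. When $\kappa$ is smooth away from zero, the measure $\nu$ has density $|\kappa'|$. For the gamma, inverse gamma and lognormal laws, $\kappa$ is completely monotone \cite{Bon}, so $\nu$ has a positive continuous density on $(0,\infty)$.

\head{Example 1 (normal variance mixtures).} Let $\xi=\Omega^{1/2}\mathsf N$, where $\mathsf N\sim N(0,I_p)$ and $\Omega>0$ is an independent self-decomposable variable with $E\Omega=1$ and $E\Omega^2<\infty$. Decomposing $\Omega$ with the factor $\rho^2$ gives \eqref{sd}, as in \cite{Hal}. Here $E\max_jX_j^4=O\{\log^2(2p)\}$. Since $t>2$, the growth conditions in (C3) reduce to $\log p=O(n^{1/(2t+1)})$.

By \eqref{levy}, $\nu=2\int N(0,wI_p)\,\nu_\Omega(dw)$, where $\nu_\Omega$ is the corresponding measure for $\Omega$. Thus (C6) holds, with $V=\mathsf N$, when $\Omega$ is gamma or inverse gamma. Theorems 1 and 2 therefore cover multivariate Laplace designs and multivariate $t$ designs with more than four degrees of freedom. A normal design has $\nu=0$ and is covered by Theorem 1 only.

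\head{Example 2 (independent components).} Let $p$ be fixed, and let the components of $\xi$ be independent standardized gamma, lognormal, Laplace or $t$ variables with finite fourth moments. The measure $\nu$ has a positive continuous density on each positive half-axis. Hence (C6) holds with $V$ uniform on the $p$ unit vectors, and both theorems apply. In particular, the covariates may be skewed.

\head{Example 3 (bounded and discrete covariates).} A nondegenerate self-decomposable law on the line is unbounded, absolutely continuous and unimodal \cite{Sato}. Theorem 3 thus applies to any independent covariate that is bounded, discrete or bimodal.

For an illustration, take $X_1=\pm1$ with equal probabilities and $\epsilon\sim\frac23N(0,1)+\frac13N(b,1)$. With $f$ the smoothed error density, the profiled population objective at a constant slope $x$ is $\Psi(x)=\max_yEf(y+xX_1)$. As $b\to\infty$, its values at $x=b/4$, $b/2$ and $3b/4$ tend to $1/3$, $1/2$ and $1/3$ times $\{2\pi(1+h^2)\}^{-1/2}$. There is a spurious maximum, at which the two groups sit on different modes. For a normal $X_1$ and the same errors, $\Psi$ decreases in $|x|$.

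\section{Conclusion}
For self-decomposable designs, under (C1)--(C5), a global fit of the intercept alone rules out spurious stable solutions in all $p$ slope functions. For a fixed number of independent covariates, no other design has this property for every admissible error law.

The results have several limits. The bandwidth is fixed, and the error may depend on $U$ but not otherwise on $X$. This excludes the covariate-scaled errors simulated in \cite{MDW}. In our setting a convex loss could also supply a pilot estimator, so the contribution concerns the mode criterion itself and the fact that it needs no pilot. For normal designs we prove uniqueness of the stable solution, but not convergence of EM from every start. For general dependent covariates, we prove only that self-decomposability is sufficient.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
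Conditions (C1)--(C5) are in force and $n$ is large. Constants $c,C>0$ do not depend on $n$ or $p$, and $\Pn$ denotes the sample mean. On each knot interval $I$, exactly $d+1$ B-splines are nonzero; we call them and their coefficients \emph{active}. A scalar or vector spline $b=\sum_lb_lB_l$ satisfies \cite{dB}
\begin{equation}\label{stab}
\sup_I|b|^2\asymp k\int_I|b|^2\asymp\sum_{l\text{ active on }I}|b_l|^2 .
\end{equation}
There are $\alpha_j^*\in\cS$ with $\sup|\alpha_j^*-\alpha_j|\le Ck^{-t}=O(\delta)$ \cite{dB}. We choose them with $\int\alpha_j^*=\int\alpha_j$, and with $\alpha_j^*=\alpha_j$ when $\alpha_j$ is constant. Then $\alpha_g^*=0$ for $g\notin\cA$, and $\|\alpha_g^*\|\ge2c_*$ for $g\in\cA$ and some $c_*>0$. By \eqref{stab}, the coefficients of $\alpha^*$ are within $o(1)$ of values of $\alpha$, so $|\alpha^*|_*\le R-c$.

For $\theta=(\mu,\beta)\in\cS\times\cS^p$, write $Q_n[\theta]=Q_n(\alpha_0^*+\mu,\alpha^*+\beta)$ and
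\[
W_\theta=\mu(U)+X\tp\beta(U),\qquad D(\theta)=E\{f_U(0)-f_U(W_\theta)\},\qquad N(\theta)=\|\mu\|+\sum_g\|\beta_g\| .
\]
Each $f_u$ is a probability density with $f_u'(0)=0$. It extends to an entire function with $|f_u''(y)|\le Ce^{C(\operatorname{Im}y)^2}$. By the tightness in (C4), it is bounded below on compact sets, uniformly in $u$.

Given $U$, the second moment of $W_\theta$ is of order $|\theta(U)|^2$, and the fourth is at most $C|\theta(U)|^4$. Hence (C4) and the Paley--Zygmund inequality give
\begin{equation}\label{quad}
0\le D(\theta)\le C\|\theta\|^2,\qquad D(\theta)\ge c_B\|\theta\|^2\quad\text{if }\sup|\theta|\le B .
\end{equation}

Finally, put $X_0=1$ and $\Lambda=\max_{0\le j\le p}\max_Ik\Pn X_j^21_I(U)$. Symmetrization, the maximal inequality for finitely many Rademacher sums, and (C3) give
\[
E\Lambda\le C+Ck\{\log(pn)E\max_jX_j^4/n\}^{1/2}=O(1).
\]

\head{Lemma A.1.} {\it There is a constant $B$ such that, with probability tending to one, for every $a\in\Theta$ the maximum of $Q_n(\cdot,a)$ over $\cS$ is attained, and all maximizers have coefficients bounded by $B$.}

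\head{Proof.} Let $v_I=k\Pn[K_h\{Y-a_0(U)-X\tp a(U)\}1_I(U)]$, so that $kQ_n=\sum_Iv_I$. We first show that
\begin{equation}\label{ulln}
\sup_{I,\ a_0\in\cS,\ a\in\Theta}|v_I-Ev_I|=o_p(1).
\end{equation}
Fix $\eta>0$, symmetrize, and condition on the data. On $I$, the function $X\tp a(U)$ lies in $(d+1)R$ times the absolutely convex hull of the $(d+1)p$ functions $X_jB_l(U)$. Maurey's sampling argument gives an $\eta\sqrt\Lambda$-net, in the seminorm $\{k\Pn(\cdot)^21_I\}^{1/2}$, with logarithmic size $C\eta^{-2}\log(2p)$.

For a fixed net point, the residuals on $I$ range over an affine space of dimension $d+1$. Since $K_h$ is a difference of two bounded monotone functions, the resulting class has uniform covering numbers at most $(C/\eta)^C$ \cite[Section 2.6]{VW}. The conditional mean of the symmetrized supremum is thus at most $C\eta\Lambda+C_\eta\{k\Lambda\log(2pk)/n\}^{1/2}$. This proves \eqref{ulln}.

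The conditional laws of $Y-X\tp a(U)$ given $U$ are tight, uniformly in $a\in\Theta$. So if all active coefficients of $a_0$ are at most $M$ in absolute value, then $Ev_I\ge\omega_-(M)$, where $\omega_-$ is positive and nonincreasing. If one of them exceeds $M$, then $\sup_I|a_0|\ge cM$ by \eqref{stab}. By the Remez inequality, $|a_0|\le\sqrt M$ then holds only on a fraction $O(M^{-1/(2d)})$ of $I$. Hence $Ev_I\le\omega_+(M)$, where $\omega_+(M)\to0$ as $M\to\infty$.

Choose $0=M_0<M_1<\cdots<M_{d+1}=B$ with $(2d+1)\omega_+(M_i)<\omega_-(M_{i-1})$. Suppose that a coefficient active on $I_0$ exceeds $B$ in absolute value. For some $i$, no coefficient active on $I_0$ has absolute value in $(M_{i-1},M_i]$. Take the maximal run of consecutive intervals, containing $I_0$, on each of which some active coefficient exceeds $M_i$. Set to zero all coefficients whose B-splines are supported in this run.

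Nothing changes outside the run. Inside it, each $Ev_I$ was at most $\omega_+(M_i)$. Afterwards, $Ev_{I_0}\ge\omega_-(M_{i-1})$, and $Ev_I\ge\omega_-(0)$ on all but at most $2d$ intervals of the run. By \eqref{ulln}, $Q_n$ has strictly increased. The operation reduces the number of nonzero coefficients, so finitely many repetitions lead into the compact set where all coefficients are bounded by $B$. Both claims follow.\done

\head{Lemma A.2.} {\it Let $\phi(x)=\min(x^2,|x|)$. There are random variables $\mathsf M_n=O_p(1)$ such that, for all $\theta$ with $N(\theta)\le n$,
\begin{align}
\Pn W_\theta^2&\le \mathsf M_nN(\theta)^2,\label{e1}\\
|Q_n[\theta]-Q_n[0]+D(\theta)|&\le \mathsf M_n\delta\{N(\theta)+\delta\},\label{e2}\\
\Pn\phi(W_\theta)&\le C\|\theta\|^2+\mathsf M_n\delta\{N(\theta)+\delta\}.\label{e3}
\end{align}}
\head{Proof.} By \eqref{stab}, $\Pn\{X_jb(U)\}^2\le C\Lambda\|b\|^2$ for $b\in\cS$. The triangle inequality gives \eqref{e1}.

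Let $\sigma\in\{\pm1\}^n$ be a Rademacher vector, and put $H=\max_{0\le j\le p}\sup_{b\in\cS,\|b\|\le1}|\Pn\sigma X_jb(U)|$. The $j$th supremum is at most $(C\Lambda/n)^{1/2}$ times the length of the projection of $\sigma$ on a subspace of dimension at most $q$. This length has mean at most $\sqrt q$ and sub-Gaussian deviations \cite[Theorem 4.7]{LT}. With $\ell=\lceil\log n\rceil$, and since $\log p=O(k)$, we obtain $(E_\sigma H^\ell)^{1/\ell}\le C\sqrt\Lambda\,\delta$. Also $|\Pn\sigma W_\theta|\le HN(\theta)$.

Let $e=(\alpha_0^*-\alpha_0)(U)+X\tp(\alpha^*-\alpha)(U)$. Let $\psi(x)$ be either $K_h(\epsilon-e-x)-K_h(\epsilon-e)$ or $\phi(x)$. Both are Lipschitz and vanish at zero. The contraction principle \cite[Theorem 4.12]{LT} bounds the conditional $L_\ell$ norm of $\sup_{N(\theta)\le x}|\Pn\sigma\psi(W_\theta)|$ by $C\sqrt\Lambda\,\delta x$. After division by $x$, taking the maximum over the $O(\log n)$ values $x=2^i\delta\le2n$, $i\ge0$, costs only a bounded factor in $L_\ell$. By symmetrization,
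\[
E\sup_{N(\theta)\le n}\frac{|(\Pn-E)\psi(W_\theta)|}{N(\theta)+\delta}\le C\delta .
\]
This gives \eqref{e3}. It also gives \eqref{e2}, because
\[
|E\{f_U(e+W_\theta)-f_U(e)-f_U(W_\theta)+f_U(0)\}|\le CE|eW_\theta|\le C\delta\|\theta\|\le C\delta N(\theta).\tag*{$\square$}
\]

Let $\nabla D(\theta)\in\cS$ be the gradient of $D$ with respect to $\mu$ alone, for the inner product of $L_2[0,1]$. It is $C$-Lipschitz in $\theta$ and vanishes at $\theta=0$. For a random vector $Z$, put
\[
\Gamma(Z)=E_Z\|\nabla D(\mu+Z\tp\beta,\rho\beta)\|^2 .
\]
The next lemma says that the intercepts $\mu+Z\tp\beta$ cannot all be nearly critical.

\head{Lemma A.3.} {\it Let $X=\xi$ be self-decomposable. Suppose that either (i) $\rho\in(0,1)$ is fixed and $Z=Z_\rho$, or (ii) (C6) holds, $\rho=1$ and $Z=TV$. For all $B,\eta_0>0$ there is $c>0$ such that $\Gamma(Z)\ge c\|\theta\|^2$ whenever $\sup|\theta|\le B$ and $\|\beta\|\ge\eta_0\|\theta\|$.}

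\head{Proof.} In case (i), let $V\sim N(0,I_p)$. In both cases $V$ is independent of $(U,\xi)$ and satisfies the moment bounds in (C6).

{\bf Step 1.} We show that, for some constant $x_0$,
\begin{equation}\label{far}
\sup_{|x|\le x_0}\Gamma(xV)\ge c\|\theta\|^2 .
\end{equation}
Put $\zeta=\mu(U)+\rho\xi\tp\beta(U)$ and $b=V\tp\beta(U)$. Define $\Delta(0)=0$ and
\[
\Delta(y)=f_U(\zeta)-\frac1{2y}\int_{-y}^yf_U(\zeta+x)\,dx,\qquad y>0.
\]
The bound on $f_u''$, condition (C4) and $\int f_u=1$ give, in turn,
\begin{equation}\label{three}
\Delta(y)\ge-Cy^2,\qquad\Delta(y)\ge c_1\min(y^2,1)-C_1\zeta^2,\qquad\Delta(y)\ge f_U(\zeta)-\frac1{2y}.
\end{equation}
Let $y_i=2^i|b|$, and write $\Delta^\pm$ for the positive and negative parts. We claim that
\begin{equation}\label{neg}
\sum_{i\ge1}\Delta^-(y_i)\le C\zeta^2 .
\end{equation}
If $C_1\zeta^2<c_1$, only terms with $c_1y_i^2<C_1\zeta^2$ contribute, and the first bound in \eqref{three} gives a geometric sum. Otherwise the sum is at most $\sum_i\min\{Cy_i^2,1/(2y_i)\}\le C$, and $\zeta^2\ge c_1/C_1$. This proves \eqref{neg}.

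Let $\mathcal E=\{|\zeta|\le B',\,|b|\le B'\}$. For a large constant $B'$, the Cauchy--Schwarz and Markov inequalities, applied given $U$, yield $Eb^21_{\mathcal E}\ge c\|\beta\|^2$. On $\mathcal E$ we have $f_U(\zeta)\ge c_2$ for some $c_2\in(0,1)$, and
\[
b^2\le C\Delta^+(y_i)+C4^{-i}\zeta^2 .
\]
This follows from the third bound in \eqref{three} when $y_i\ge1/c_2$, and from the second when $y_i<1/c_2$. Summing over $i\le i_0$ and using \eqref{neg}, we get
\[
c\,i_0\|\beta\|^2\le\sum_{i\le i_0}E\Delta(y_i)+C\|\theta\|^2,
\]
with constants that do not depend on $i_0$.

Now $E\Delta(y_i)$ is the average over $|x|\le2^i$ of $E_V\{D(\mu+xV\tp\beta,\rho\beta)-D(\mu,\rho\beta)\}$. Integrating the gradient along the segment bounds it by $C2^i\|\beta\|\sup_{|x|\le2^i}\Gamma(xV)^{1/2}$. Since $\|\beta\|\ge\eta_0\|\theta\|$, a large fixed $i_0$ gives \eqref{far} with $x_0=2^{i_0}$.

{\bf Step 2.} We reduce to a bounded dimension. Let $w_l$ be the supremum of $|\theta|$ on the support of $B_l$, and put
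\[
G_l(z)=\frac{k}{w_l}E\big[f_U'\{\zeta+z\tp\beta(U)\}B_l(U)\big],
\]
with $G_l=0$ if $w_l=0$. By \eqref{stab}, for any random vector $Z'$,
\begin{equation}\label{local}
\Gamma(Z')\asymp\frac1k\sum_lw_l^2\,EG_l(Z')^2,\qquad\frac1k\sum_lw_l^2\asymp\|\theta\|^2 .
\end{equation}
On the support of $B_l$, the spline $\beta$ takes values in the span of at most $2d+1$ coefficient vectors. Thus $G_l$ depends only on the projection of $z$ on a subspace of dimension $p'\le2d+1$, which we identify isometrically with $\R^{p'}$.

Since $f_u'(0)=0$ and $w_l\le B$, the function $G_l$ belongs to the class $\mathcal G$ of entire functions on $\mathbb C^{p'}$ that are real on $\R^{p'}$ and satisfy
\[
|G(z)|\le C(1+|z|)e^{C|\operatorname{Im}z|^2}.
\]
By Montel's theorem, $\mathcal G$ is compact for locally uniform convergence.

{\bf Step 3.} We show that for each $\eta>0$ there is $C_\eta$ such that
\begin{equation}\label{transfer}
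\sup_{|x|\le x_0}EG(xV)^2\le\eta+C_\eta EG(Z)^2 .
\end{equation}
Here $V$ and $Z$ stand for their projections, and the bound is uniform over $G\in\mathcal G$ and over the subspaces. Together with \eqref{local}, it gives $\Gamma(xV)\le C\eta\|\theta\|^2+CC_\eta\Gamma(Z)$. The lemma then follows from \eqref{far} by taking $\eta$ small.

Consider case (i). The left side of \eqref{transfer} is bounded. It is therefore enough to show that it tends to zero along a subsequence of any sequence for which $EG(Z)^2\to0$. Pass to a subsequence along which $p'$ is fixed, $G$ converges, and the projections of $\xi$ and $Z$ converge in law. By the fourth moment bound, the limit of $\xi$ has identity covariance. It is self-decomposable, and the limit of $Z$ satisfies \eqref{sd} for it. The limit of $G$ vanishes on the support of this $Z$.

That support has an interior point. Indeed, let $\Sigma$ and $\nu$ refer to the limit law. Then $Z$ is infinitely divisible, with Gaussian covariance $(1-\rho^2)\Sigma/2$ and L\'evy measure $\nu_\rho=\int_0^{\log(1/\rho)}\nu(e^x\,\cdot)\,dx$. Its support is mapped into itself by adding any vector in the range of $\Sigma$. The same holds for any nonzero point of $\operatorname{supp}\nu_\rho$, as one sees by splitting off the compound Poisson part with jumps near that point. Moreover, $\operatorname{supp}\nu_\rho$ contains the segment $[\rho,1]z$ for each $z\in\operatorname{supp}\nu$.

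Since $\Sigma+\int zz\tp\nu(dz)=2I$, the range of $\Sigma$ and finitely many such points $z_i$ span $\R^{p'}$. The support of $Z$ contains a translate of $\operatorname{range}\Sigma+\sum_i[\rho,1]z_i$, which has nonempty interior. By analyticity, the limit of $G$ is identically zero. Dominated convergence now completes case (i).

In case (ii), choose $B''$ so large that the event $|V|>B''$ contributes at most $\eta/2$ to the left side of \eqref{transfer}. This is possible by the fourth moment bound. The functions $x\mapsto G(xv)$, with $G\in\mathcal G$ and $|v|\le B''$, form a compact class of entire functions. Only the zero function among them vanishes on $[1,T_1]$. The same subsequence argument gives
\[
\sup_{|x|\le x_0}G(xv)^2\le\eta/2+C_\eta E_TG(Tv)^2,\qquad|v|\le B''.
\]
Integrating over $v$ proves \eqref{transfer}.\done

\head{Lemma A.4.} {\it Let $\xi$ be self-decomposable and let $B<\infty$. Consider the statement
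\begin{equation}\label{gain}
D(\mu',\rho\beta)\le D(\theta)-\kappa\|\theta\|^2\quad\text{for some $\mu'\in\cS$ with }\|\mu'\|\le\|\theta\|/\kappa .
\end{equation}
\begin{enumerate}[(i)]
\item For each $\rho\in(0,1)$ there is $\kappa>0$ such that \eqref{gain} holds whenever $\sup|\theta|\le B$.
\item Under (C6) there is $\kappa>0$ such that, whenever $\sup|\theta|\le B$, either \eqref{gain} holds with $\rho=1$, or $\partial_\rho D(\mu,\rho\beta)|_{\rho=1}\ge\kappa\|\theta\|^2$.
\end{enumerate}}
\head{Proof.} Suppose first that $X=\xi$. If $\|\beta\|\le\eta_0\|\theta\|$ for a small enough $\eta_0$, then \eqref{quad} gives \eqref{gain} with $\mu'=0$, for every $\rho\in(0,1]$. So assume that $\|\beta\|>\eta_0\|\theta\|$.

(i) By \eqref{sd}, $D(\theta)=E_ZD(\mu+Z\tp\beta,\rho\beta)$ with $Z=Z_\rho$. Let $\mu_Z\in\cS$ be obtained from $\mu+Z\tp\beta$ by one gradient descent step, with step size the inverse of the Lipschitz constant of $\nabla D$. Then $E\|\mu_Z\|^2\le C\|\theta\|^2$, and by Lemma A.3,
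\[
ED(\mu_Z,\rho\beta)\le D(\theta)-c\,\Gamma(Z)\le D(\theta)-2c_3\|\theta\|^2 .
\]
For a small $c_4>0$, some realization $\mu'$ therefore satisfies
\[
D(\mu',\rho\beta)+c_4\|\mu'\|^2\le D(\theta)-c_3\|\theta\|^2 .
\]
With \eqref{quad}, this gives both parts of \eqref{gain}.

(ii) Fix $\eta\in(0,1)$; the constants $c,C$ in this part do not depend on it. Let $\mu^\circ$ minimize $F(\mu')=D(\mu',\beta)+\eta\|\mu'-\mu\|^2$ over $\cS$. Then
\[
\eta\|\mu^\circ-\mu\|^2\le D(\theta)-D(\mu^\circ,\beta)\le C\|\theta\|^2 .
\]
If $\|\mu^\circ-\mu\|>\eta\|\theta\|$, this gives \eqref{gain} with $\rho=1$ and with $\kappa$ depending on $\eta$. Suppose instead that $\|\mu^\circ-\mu\|\le\eta\|\theta\|$. Define
\[
\cL\chi(x)=\tfrac12\operatorname{tr}\{\Sigma\nabla^2\chi(x)\}+\int\{\chi(x+z)-\chi(x)-z\tp\nabla\chi(x)\}\,\nu(dz).
\]
Equation \eqref{levy} says that $E\xi\tp\nabla\chi(\xi)=E\cL\chi(\xi)$ for $\chi(x)=e^{iv\tp x}$. The Fourier transform of $f_u$ has Gaussian decay. By Fubini's theorem, the identity therefore also holds for $\chi(x)=Ef_U\{\mu^\circ(U)+x\tp\beta(U)\}$. With $\tilde F(z)=F(\mu^\circ+z\tp\beta)$, and using $\Sigma+\int zz\tp\nu(dz)=2I$, it becomes
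\[
\partial_\rho D(\mu^\circ,\rho\beta)|_{\rho=1}=\cL\tilde F(0)-2\eta\|\beta\|^2 .
\]
The function $\tilde F$ has a global minimum at zero. Since $\nabla F$ is Lipschitz, we also have $F(\mu')-F(\mu^\circ)\ge c\|\nabla F(\mu')\|^2$ for all $\mu'$. Hence (C6) gives
\[
\cL\tilde F(0)\ge\int\{\tilde F(z)-\tilde F(0)\}\nu(dz)\ge cE\|\nabla F(\mu^\circ+TV\tp\beta)\|^2 .
\]
The gradients $\nabla F(\mu^\circ+z\tp\beta)$ and $\nabla D(\mu+z\tp\beta,\beta)$ differ in norm by at most $C\eta(\|\theta\|+\|z\tp\beta\|)$. Replacing $\mu^\circ$ by $\mu$ changes $\partial_\rho D$ by at most $C\eta\|\theta\|^2$. Lemma A.3 and the equation $\nabla F(\mu^\circ)=0$ thus yield
\begin{equation}\label{two}
\partial_\rho D(\mu,\rho\beta)|_{\rho=1}\ge(c-C\eta)\|\theta\|^2,\qquad\|\nabla D(\theta)\|\le C\eta\|\theta\| .
\end{equation}
A small $\eta$ proves (ii).

For general $X$, write $\beta=\sum_l\beta_lB_l$, choose $u_l$ in the support of $B_l$, and put
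\[
\tilde\mu=\mu+\sum_lm(u_l)\tp\beta_lB_l,\qquad\tilde\beta=\sum_lA(u_l)\tp\beta_lB_l .
\]
This linear bijection changes $\|\theta\|$ and $\sup|\theta|$ by bounded factors, and maps $\cS\times\{\rho\beta\}$ onto $\cS\times\{\rho\tilde\beta\}$. By (C3) and \eqref{stab}, the variable $W_\theta-\tilde\mu(U)-\xi\tp\tilde\beta(U)$ has $L_2$ norm at most $C\|\theta\|/k$. So $D(\theta)$ differs by $O(\|\theta\|^2/k)$ from its counterpart for the design $\xi$ at $(\tilde\mu,\tilde\beta)$, and \eqref{gain} carries over.

The derivative in $\rho$ has an error of the same order, together with an intercept term in the direction $\tilde\mu-\mu$. By the second bound in \eqref{two}, this term is at most $C\eta\|\theta\|^2$ in absolute value. Hence (ii) also carries over when $\eta$ is small.\done

\head{Proof of Theorems 1 and 2}

Fix $M$, and work on the event where Lemma A.1 applies and $\mathsf M_n\le M$. Constants may now depend on $M$. Since $M$ is arbitrary, it suffices to prove the conclusions on this event, up to a set whose probability tends to zero.

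A global maximizer exists by Lemma A.1 and compactness. Let $(\alpha_0^*+\mu,\alpha^*+\beta)$ be any $r$-stable solution or, under (C6), any stationary solution. By Lemma A.1, $\sup|\theta|\le C$. Also $N(\theta)\le Ck$, so Lemma A.2 applies at all points used below.

{\bf Step 1: the rate.} Let $N_0$ be the sum of $\|\beta_g\|$ over those $g\notin\cA$ for which $\|\beta_g\|\le\lambda$. Since $|\cA|\le2s$,
\begin{equation}\label{N}
N(\theta)\le C\|\theta\|+\|\theta\|^2/\lambda+N_0 .
\end{equation}
For $\tau\in[0,1]$ we have
\begin{equation}\label{pen}
J\{\alpha^*+(1-\tau)\beta\}-J(\alpha^*+\beta)\le\tau\lambda(C\|\theta\|^2-N_0).
\end{equation}
Indeed, the pieces counted in $N_0$ contribute exactly $-\tau\lambda N_0$, and the other pieces outside $\cA$ contribute at most zero. A piece in $\cA$ with $\|\beta_g\|\le c_*$ stays in the flat part of $p_\lambda$. Any other piece in $\cA$ contributes at most $\tau\lambda\|\beta_g\|\le\tau\lambda\|\beta_g\|^2/c_*$.

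Write $E_\theta=\delta\{N(\theta)+\delta\}$. We claim that
\begin{equation}\label{basic}
\|\theta\|^2+\lambda N_0\le CE_\theta .
\end{equation}
For an $r$-stable solution, take $\tau=\min\{1/2,r/(2R)\}$ and $\rho=1-\tau$. The point $(\mu',\rho\beta)$ of Lemma A.4(i) is then an admissible competitor. By \eqref{e2} and \eqref{pen},
\[
\kappa\|\theta\|^2+\tau\lambda N_0\le C\lambda\|\theta\|^2+CE_\theta .
\]
As $\lambda\to0$, this gives \eqref{basic}.

For a stationary solution, \eqref{pen} bounds the derivative of $Q_n$ in the direction $(0,-\beta)$ by $\lambda(C\|\theta\|^2-N_0)$. The first-order Taylor remainder of $K_h$ at an increment $x$ is at most $C\phi(x)$. Thus \eqref{e2} and \eqref{e3} give, for $\tau\in(0,1]$,
\begin{equation}\label{stat}
D(\theta)-D\{\mu,(1-\tau)\beta\}+\tau\lambda N_0\le C(\tau^2+\lambda)\|\theta\|^2+CE_\theta .
\end{equation}
Under the first alternative of Lemma A.4(ii), optimality of the intercept and \eqref{e2} give $\|\theta\|^2\le CE_\theta$. Then \eqref{stat} with $\tau=1$ gives \eqref{basic}. Under the second alternative, the difference of the two values of $D$ in \eqref{stat} is at least $(\kappa\tau-C\tau^2)\|\theta\|^2$. A small fixed $\tau$ then gives \eqref{basic}.

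Insert \eqref{N} into \eqref{basic} and use $\delta/\lambda\to0$. We obtain $\|\theta\|^2+\lambda N_0\le C\delta(\|\theta\|+\delta)$, and therefore
\begin{equation}\label{rate}
\|\theta\|\le N(\theta)\le C\delta .
\end{equation}
This proves the rate.

{\bf Step 2: model detection.} By \eqref{stab} and \eqref{rate}, $|\beta|_*\le C\sqrt k\,\delta\to0$, so $\hat a$ is interior to $\Theta$. The pieces in $\cA$ have norm at least $c_*$.

Let $b$ be a direction that changes a single piece, with $\|b\|=\delta$. By \eqref{quad}, \eqref{e1}, \eqref{e2} and \eqref{rate}, the derivative of $Q_n$ at $\theta$ in the direction $b$ has absolute value at most
\[
|Q_n[\theta+b]-Q_n[\theta]|+C\Pn W_b^2\le C\delta^2=C\delta\|b\| .
\]
Suppose that $\beta_g\ne0$ for some $g\notin\cA$. Since $\|\beta_g\|<\lambda$, the derivative of $L_n$ in the direction $-\beta_g$ is at least $(\lambda-C\delta)\|\beta_g\|>0$. This contradicts stationarity and proves (b).

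{\bf Step 3: uniqueness.} Let $\mathcal O$ be the subspace on which the pieces outside $\cA$ vanish. Every solution lies in the convex set $\{\theta\in\mathcal O:\|\theta\|\le C\delta\}$. The penalty is constant near this set within $\mathcal O$, so every solution is a critical point of $Q_n$ on $\mathcal O$. It suffices to show that $Q_n$ is strictly concave on this set.

Put $\tilde X=(1,X_1,\ldots,X_s)\tp$. On the set in question, each residual differs from $\epsilon$ by at most $\eta_n|\tilde X|$, where $\eta_n=C\sqrt k\,\delta\to0$. The second derivative of $Q_n$ in a direction $b\in\mathcal O$ is thus at most
\[
\sum_I\Pn\big[\{K_h''(\epsilon)+C\min(1,\eta_n|\tilde X|)\}W_b^2\,1_I(U)\big].
\]
After multiplication by $k$, each term is a quadratic form in at most $(s+1)(d+1)$ active coefficients. Its mean is uniformly negative definite, by \eqref{stab}, (C3) and the bound $E\{K_h''(\epsilon)\mid U,X\}=f_U''(0)\le-c$. Its entries have variance $O(k/n)$. Since $k^2/n\to0$, Chebyshev's inequality shows that all $k$ forms are negative definite with probability tending to one.

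The solution is therefore unique and equals the global maximizer, which is (a). Its penalty is the largest possible on $\mathcal O$, so (a) implies (c).

{\bf Step 4: the algorithm.} Convexity of the exponential gives
\[
K_h(x)\ge K_h(x_0)-K_h(x_0)(x^2-x_0^2)/(2h^2),
\]
and $p_\lambda$ lies below its tangents. The M-step therefore maximizes a function $\tilde L(b\mid a_0,a)\le L_n(a_0,b)$. This function is jointly continuous, and has the same value and one-sided derivatives as $L_n(a_0,\cdot)$ at $b=a$.

Hence $L_n$ increases along the iterations to a limit $L^\infty$. The iterates are bounded by Lemma A.1. At any limit point $(a_0^\infty,a^\infty)$, continuity shows that the intercept is optimal and that
\[
\tilde L(b\mid a_0^\infty,a^\infty)\le L^\infty=\tilde L(a^\infty\mid a_0^\infty,a^\infty)\qquad\text{for all }b\in\Theta .
\]
Every limit point is thus stationary. Under (C6) there is only one stationary solution, so the iterates converge to it.\done

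\head{Proof of Theorem 3}

{\bf Step 1: the error law.} Choose $\rho\in(0,1)$ for which \eqref{sd} fails for $X_1$. The convolutions of the law of $\rho X_1$ with subprobability measures form a convex, weak-$*$ compact subset of $C_0(\R)^*$. This set does not contain the law of $X_1$. By the separation theorem and uniform approximation, there is a continuous, compactly supported $\chi$ with
\begin{equation}\label{sep}
E\chi(X_1)>\sup_yE\chi(y+\rho X_1).
\end{equation}
Add to $\chi$ the product of $\sup|\chi|$ and a continuous, compactly supported cutoff with values in $[0,1]$. If the cutoff equals one on a long enough interval, the sum is nonnegative and \eqref{sep} persists. After normalization, we may thus take $\chi$ to be a density.

Let $y_0$ maximize $K_{h'}*\chi$, and let $\epsilon'$ have the law $(1-\eta)\chi+\eta N(y_0,1)$. For small $h',\eta>0$, the convolution of this law with $K_{h'}$ is uniformly close to $\chi$, so it satisfies \eqref{sep}. Both of its components are maximal at $y_0$, and the normal one falls by at least $c\min\{(y-y_0)^2,1\}$ at $y$.

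Put $x_1=h/h'$ and $\epsilon=x_1(\epsilon'-y_0)$. Then (C4) holds. With $f(y)=EK_h(\epsilon-y)$, the continuous function $\Psi(x)=\max_yEf(y+xX_1)$ satisfies $\Psi(\rho x_1)<\Psi(x_1)$.

Let $\pi_0<1$ be the largest atom of $X_1$, possibly zero. Since $f>0$, we have $\Psi(x_1)>\pi_0f(0)$. Since $f$ vanishes at infinity, $\limsup_{x\to\infty}\Psi(x)\le\pi_0f(0)$. Hence there are $0<x_-<x_*<x_+$ with
\[
\Psi(x_*)=\max_{[x_-,x_+]}\Psi>\max\{\Psi(x_-),\Psi(x_+)\}.
\]

{\bf Step 2: a stable wrong solution.} In the independent case put $\varsigma(v)=v_1$. In the elliptical case put $\varsigma(v)=\{\operatorname{Var}(v\tp X)/\operatorname{Var}X_1\}^{1/2}$. Then
\[
EQ_n(a_0,a)\le E\Psi[\varsigma\{a(U)\}].
\]
In the first case this follows by conditioning on $U$ and the other covariates. In the second, $v\tp X$ has the law of a translate of $\varsigma(v)X_1$.

Let $R\ge R_0=x_*$, and let $(\hat a_0,\hat a)$ maximize $L_n$ over $\cS\times\Theta'$, where
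\[
\Theta'=\{a\in\Theta:x_-\le\varsigma\{a(u)\}\le x_+\text{ for all }u\}.
\]
By Lemma A.1, with probability tending to one this maximizer exists and is bounded. Every $a\in\Theta'$ has $\inf_u|a(u)|\ge c$, so at least one of its pieces lies in the flat part of $p_\lambda$. The constant slope $(x_*,0,\ldots,0)\tp$ therefore minimizes $J$ on $\Theta'$.

Compare $(\hat a_0,\hat a)$ with this slope and its best constant population intercept. Since $p$ is fixed, $N$ is bounded at both points, and \eqref{e2} gives
\[
E_U\big(\Psi(x_*)-\Psi[\varsigma\{\hat a(U)\}]\big)=O_p(\delta)=o_p(1/k).
\]
The integrand is nonnegative. Choose $r'>0$ such that $\Psi\le\Psi(x_*)-c$ within distance $2r'$ of $x_-$ and $x_+$. The function $\varsigma\{\hat a(u)\}$ is $Ck$-Lipschitz. If it came within $r'$ of an endpoint, the integrand would be at least $c$ on an interval of length $c/k$. This event has probability tending to zero.

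Outside this event, every $a\in\Theta$ with $|a-\hat a|_*\le r$ belongs to $\Theta'$, where $r$ is $r'$ divided by the $\ell_1$ Lipschitz constant of $\varsigma$. Hence $(\hat a_0,\hat a)$ is $r$-stable.\done

\end{document}
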